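# One tour for all path lengths in the metric $P_k$ partition problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

A classical way to partition a weighted complete graph into paths on $k$ vertices is to cut up a tour. We ask whether a single tour can contain a near-minimum partition for every $k$ at once, one shorter path being allowed when $k$ does not divide the number $N$ of vertices. For metric weights, we prove that the best possible worst-case ratio is $\Theta(\log N/\log\log N)$. The upper bound is attained in polynomial time, and the lower bound holds for all tours, however they are computed. If only divisors $k$ of $N$ are considered, the ratio is $O(\omega(N))$ and $\Omega(\sqrt{\omega(N)})$, where $\omega(N)$ is the number of distinct prime factors of $N$. When all lengths $k$ are considered under the differential measure, no constant ratio can be guaranteed.

*Key words:* graph partitioning, $P_k$-packing, simultaneous approximation, universal tour, standard approximation, differential approximation.

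## 1 Introduction

### 1.1 The weighted $P_k$-partition problem and the cutting of tours

An instance $I=(K_N,w)$ is a complete graph on a set $V$ of $N\ge3$ vertices, with nonnegative integer edge weights. It is *metric* if $w$ satisfies the triangle inequality. For $2\le k\le N$, a *$P_k$-partition* is a partition of $V$ into $\lfloor N/k\rfloor$ paths on $k$ vertices and, if $k\nmid N$, one *short path* on $N \bmod k$ vertices. We call $k$ the *length*, and we write $\mathrm{opt}_k$ for the minimum weight of a $P_k$-partition.

For metric weights and $k\mid N$, this is the problem MinMetricP$_k$P of Monnot and Toulouse [12]. Goemans and Williamson [7] approximate it within $4(1-1/k)(1-1/N)$. For $k=4$, it is shown in [12] that the algorithm of Hassin and Rubinstein [10] has ratio $3/2$.

For the maximization version, the usual approach is the *deleting and turning around* method [10,12,15]: compute a heavy tour, then remove every $k$th edge, starting from the best position. The tour does not depend on $k$, so one tour gives a constant standard ratio for all lengths.

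Monnot and Toulouse [12, Section 2] observe that the link with tours is weaker under the differential ratio, and also under minimization, where the lightest tour can be arbitrarily heavier than $\mathrm{opt}_4$. In fact, a lightest tour can be a very poor one to cut. Take $2m+2$ locations at mutual distance 1, with one vertex at two of them and two vertices at each of the others. Then $\mathrm{opt}_2=1$. Yet an optimal tour that places the two single vertices opposite each other contains only perfect matchings of weight $m+1$.

This does not exclude a better choice of tour, and it leads to our question. *Does every metric instance have one tour that contains a near-minimum $P_k$-partition for every $k$?* In routing terms, can the order of the customers be fixed before the size of the routes is known?

### 1.2 Universal tours

For a tour $\Gamma$, let $\mathrm{apx}_k(\Gamma)$ be the minimum weight of a $P_k$-partition whose edges all belong to $\Gamma$. It is found by trying the $N$ starting points. Given a set $\mathcal K$ of lengths, we say that $\Gamma$ is *$\rho$-universal for $\mathcal K$* if
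$$\mathrm{apx}_k(\Gamma)\le\rho\cdot\mathrm{opt}_k\qquad\text{for all }k\in\mathcal K .$$
Let $\rho(N)$ be the infimum of the values $\rho$ such that every metric instance on $N$ vertices has a $\rho$-universal tour for $\{2,\dots,N\}$. Define $\rho_{\rm div}(N)$ in the same way for the divisors $k\ge2$ of $N$.

To our knowledge, these quantities have not been studied. Master tours [3] and universal TSP tours [13] must be good for every subset of the vertices, whereas here the vertices are fixed and the length varies. Capacity-independent structures with constant ratio are known for routing from a depot [8] and for single-sink buy-at-bulk design [6]. Our problem has no depot and prescribes exact sizes, so divisibility governs the answer.

Let $\omega(n)$ be the number of distinct prime factors of $n$, and let $\tau(x)=\max_{n\le x}\omega(n)$. We use the prime number theorem and its consequence $\tau(x)\sim\ln x/\ln\ln x$; see [9].

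### 1.3 Organization of the paper

Section 2 treats one length at a time. As a by-product, it gives the ratio $\frac{10}{3}(1-1/k)$ for MinMetricP$_k$P, which improves the general bound of [7] for $N>6$. Section 3 combines the solutions for different lengths into one tour. Section 4 gives the lower bounds and completes the main result:
$$(1-o(1))\frac{\ln N}{\ln\ln N}\le\rho(N)\le(90+o(1))\frac{\ln N}{\ln\ln N}.$$
For the lengths $2,\dots,h$, the worst ratio over all $N$ is $\Theta(h/\log h)$. We also show that $\rho_{\rm div}$ is bounded on a set of integers if and only if $\omega$ is bounded on it, although our two bounds on $\rho_{\rm div}$ do not match. Section 5 deals with the differential ratio.

## 2 From constrained forests to $P_k$-partitions

A *$k$-cover* is a multigraph on $V$ in which every degree is even and at most one connected component has a size (number of vertices) not divisible by $k$. Isolated vertices count as components. We write $G+G'$ for the union of two multigraphs with multiplicities added. Merging components cannot increase the number of sizes not divisible by $k$, which gives the following.

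**Property 1** *If $G$ is a $k$-cover and all degrees of $G'$ are even, then $G+G'$ is a $k'$-cover for every divisor $k'$ of $k$.*

We use two published results. An edge set *crosses* $S\subseteq V$ if it meets the set $\delta(S)$ of edges with exactly one end in $S$.

- A function $f:2^V\to\{0,1\}$ is *proper* if $f(V)=0$, $f(S)=f(V\setminus S)$, and $f(A\cup B)=0$ whenever $A,B$ are disjoint and $f(A)=f(B)=0$. If $f$ is proper and polynomially computable, one can find in polynomial time a forest that crosses every $S$ with $f(S)=1$ and weighs at most twice as much as any edge set doing so [7].
- For $O\subseteq V$ of even size, an *$O$-join* is an edge set whose odd-degree vertices are exactly those of $O$. A lightest $O$-join is polynomially computable. Its weight is at most $\sum_e w(e)y_e$ for every $y\ge0$ such that $y(\delta(S))\ge1$ whenever $|S\cap O|$ is odd [4].

The next lemma applies Christofides' parity correction [2], analysed by a fractional join as in [14,1]. A related correction is used for the Steiner multicycle problem in [5].

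**Lemma 2** *On a metric instance, a $k$-cover $E_k$ with $w(E_k)\le\frac{10}{3}\mathrm{opt}_k$ can be computed in polynomial time for every $k$.*

**Proof.** Fix $z\in V$. Put $\mu(S)=|S|$ if $z\notin S$, and $\mu(S)=|S|-N$ otherwise. Set $f(S)=1$ if and only if $k\nmid\mu(S)$. Since $\mu$ is additive and $\mu(V)=0$, the function $f$ is proper.

Compute a forest $F$ for $f$ as above, and delete edges until it is inclusion-minimal. Let $O$ be its set of odd-degree vertices, and let $J$ be a lightest $O$-join. Every component of $F$ has $\mu\equiv0\pmod k$, so $F+J$ is a $k$-cover. We return the lightest of these covers over all choices of $z$.

Let $T^*$ be an optimal $P_k$-partition. Consider a vertex $z$ on its short path, or any $z$ if there is no short path. Every path of $T^*$ has $\mu\equiv0\pmod k$. Thus $T^*$ crosses every $S$ with $f(S)=1$, and $w(F)\le2\,\mathrm{opt}_k$.

Let $y=\frac13\mathbf 1_F+\frac23\mathbf 1_{T^*}$, and suppose that $|S\cap O|$ is odd. Then $|F\cap\delta(S)|$ is odd. If it is at least 3, then $y(\delta(S))\ge1$.

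Otherwise, $F\cap\delta(S)=\{e\}$. By minimality, some component of $F-e$ has $\mu\not\equiv0$. Hence the two components containing the ends of $e$ have opposite nonzero residues, and all the others have residue zero. The set $S$ is a union of components of $F-e$ and contains exactly one of these two. So $f(S)=1$, $T^*$ crosses $S$, and again $y(\delta(S))\ge1$. We conclude that
$$w(F+J)\le\tfrac43w(F)+\tfrac23w(T^*)\le\tfrac{10}{3}\mathrm{opt}_k.\qquad■$$

**Corollary 3** *For $k\mid N$, MinMetricP$_k$P is approximable within $\frac{10}{3}(1-\frac1k)$, with $k$ part of the input.*

**Proof.** Since $k\mid N$, every component of $E_k$ has size divisible by $k$. Shortcut an Euler tour of each component, and delete every $k$th edge from the best starting point. ■

## 3 Approximating all lengths by means of a single tour

### 3.1 Few covers are enough

Adding up the covers of all lengths would cost too much. We show that a few of them serve all the others. Let $t(\mathcal K)$ be the number of primes that divide some member of $\mathcal K$. We call $\sigma$ *admissible* for $\mathcal K$ in each of the following cases:

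(i) $\sigma=2\min\{t(\mathcal K),\tau(N^2)\}$;

(ii) all members of $\mathcal K$ divide $N$, and $\sigma=\omega(N)$;

(iii) $\mathcal K$ is totally ordered by divisibility, and $\sigma=1$.

**Lemma 4** *Let $\sigma$ be admissible for $\mathcal K$, and let $\emptyset\ne\mathcal K'\subseteq\mathcal K$. Given a $k$-cover $E_k$ for each $k\in\mathcal K'$, one can select in polynomial time at most $\sigma$ of them whose sum is a $k$-cover for every $k\in\mathcal K'$.*

**Proof.** Write the least common multiple of $\mathcal K'$ as $\Lambda=q_1\cdots q_t$, where the $q_i$ are powers of distinct primes. Choose $k_i\in\mathcal K'$ with $q_i\mid k_i$, and put $S_j=E_{k_1}+\dots+E_{k_j}$, omitting repeated terms. By Property 1, $S_j$ is a $q_i$-cover for all $i\le j$.

• For (i): Suppose that $S_j$ has two distinct components, of sizes $a$ and $b$. Each of $q_1,\dots,q_j$ divides $a$ or $b$, so $j\le\omega(ab)\le\tau(N^2)$. Consequently, if $t>\tau(N^2)$, then $S_{\tau(N^2)+1}$ is connected. It is then a $k$-cover for every $k$, and it uses at most $\sigma$ covers.

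Now assume $t\le\tau(N^2)$. Call a component *irregular* if its size is not divisible by $\Lambda$. Start with $G=S_t$, which has at most $t$ irregular components. While $G$ fails to be a $k$-cover for some $k\in\mathcal K'$, add $E_k$ to it.

Before such an addition, at least two irregular components have sizes not divisible by $k$. After it, at most one component has such a size. Merging a component with regular ones does not change its size modulo $k$, so the addition must merge two irregular components. A union of regular components is regular, so the number of irregular components drops. There are therefore at most $t-1$ additions, and we use at most $2t-1\le\sigma$ covers.

• For (ii): Since $q_i\mid N$, it is impossible for exactly one component size of $S_t$ to be nonzero modulo $q_i$. Hence all sizes are divisible by $\Lambda$, and $t\le\omega(N)$.

• For (iii): Take the cover of the largest member of $\mathcal K'$. ■

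### 3.2 Description of the algorithm

We group the lengths by the weight of their covers, using geometric thresholds as is customary in incremental approximation [11]. The algorithm maintains a partition of $V$ into ordered lists. The *head* of a list is its first vertex.

---

1. Compute $E_k$ for every $k\in\mathcal K$ by Lemma 2. Set $\lambda_i=3^{i-1}$ for $i\ge0$, and let $m$ be the least index with $\lambda_m\ge\max_k w(E_k)$.
2. Start with $N$ lists of one vertex each.
3. For $i=0,\dots,m$, do:
   - 3.1 Set $\mathcal K_i=\{k\in\mathcal K: w(E_k)\le\lambda_i\}$. Let $G_i$ be the sum given by Lemma 4 for $\mathcal K_i$, or the edgeless graph if $\mathcal K_i=\emptyset$.
   - 3.2 Set $H_i=G_0+\dots+G_i$.
   - 3.3 In each component of $H_i$, concatenate the current lists in the order in which an Euler tour of that component first meets their heads.
4. Concatenate the remaining lists in any order, and output the resulting tour $\Gamma$.

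---

Step 3.3 is well defined: all degrees of $H_i$ are even, and each of its components is a union of lists from the previous round. The number of rounds is logarithmic in $\max_k w(E_k)$, so the running time is polynomial.

### 3.3 Analysis

**Theorem 5** *On a metric instance, if $\sigma$ is admissible for $\mathcal K$, the algorithm returns a $\frac{45}{2}\sigma$-universal tour for $\mathcal K$. In particular, the ratio is at most $45/2$ for any chain of lengths under divisibility, such as $2,4,8,\dots$*

**Proof.** Weights are integers and $\lambda_0<1$, so $w(H_0)=0$. Since $w(G_i)\le\sigma\lambda_i$, we also have $w(H_i)\le\frac32\sigma\lambda_i$.

For a list $A$, let $c(A)$ be the weight of the closed walk that follows $A$ and returns to its head. Suppose that step 3.3 concatenates $A_1,\dots,A_p$ in a component $C$, where $A_j$ has head $a_j$ and last vertex $b_j$. With indices modulo $p$,
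$$w(b_j,a_{j+1})\le w(b_j,a_j)+w(a_j,a_{j+1}).$$
The closed walk $a_1,\dots,a_p,a_1$ shortcuts the Euler tour of $C$. Hence $c(A_1\cdots A_p)\le\sum_jc(A_j)+w(C)$.

Let $B_i$ be the sum of $c(A)$ over the lists present after round $i$. We obtain $B_0=0$ and
$$B_i\le\sum_{j\le i}w(H_j)\le\tfrac94\sigma\lambda_i. \tag{1}$$

Fix $k\in\mathcal K$, and let $i$ be the least index with $k\in\mathcal K_i$. The lists present after round $i$ are arcs of $\Gamma$, and their vertex sets are the components of the $k$-cover $H_i$. If one of them has a size not divisible by $k$, start just after it. Otherwise, start at any head.

Cutting $\Gamma$ every $k$ vertices from this point deletes all edges between different lists, so $\mathrm{apx}_k(\Gamma)\le B_i$. If $i=0$, this is zero. If $i\ge1$, then $\lambda_i<3w(E_k)\le10\,\mathrm{opt}_k$, and (1) gives the result. ■

## 4 Lower bounds within the standard framework

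### 4.1 Common tools

Each instance below is described by a connected graph of *sites* and weighted *links*. Every site holds some vertices of $V$, and $w$ is the shortest-path distance between sites. We route each edge of a tour along a shortest path. The numbers of vertices come from the following property.

**Property 6** *Let $Q,p_1,\dots,p_r$ be pairwise coprime, with $p_j>Q$. Let $L$ be a positive multiple of $p_1\cdots p_r$ coprime to $Q$, and let $Q\nmid\gamma$. After renumbering the $p_j$, there are integers $0<x_1<\dots<x_r<L$ such that*
$$(L/p_j)\mid x_j\qquad\text{and}\qquad x_j\equiv\gamma L\pmod Q .$$

**Proof.** Let $y_j\in\{1,\dots,Q-1\}$ be the residue of $\gamma p_j$ modulo $Q$, and set $x_j=y_jL/p_j$. The fractions $y_j/p_j$ lie in $(0,1)$ and have coprime denominators, so they are distinct. ■

We shall examine runs $v_1,\dots,v_L$ of consecutive vertices of a tour, preceded by $v_0$ and followed by $v_{L+1}$. For $0\le i\le L$, *step $i$* is the edge from $v_i$ to $v_{i+1}$. For any numbers $d,\chi_0,\dots,\chi_{L+1}$, summation by parts gives
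$$\sum_{i=0}^{L}(i+d)(\chi_i-\chi_{i+1})=\sum_{i=1}^{L}\chi_i+d\chi_0-(L+d)\chi_{L+1}. \tag{2}$$

### 4.2 Arbitrary lengths

**Lemma 7** *Let $r\ge3$, let $Q\ge4r+1$ be a prime not dividing $N$, and let $p_1,\dots,p_r$ be distinct primes greater than $Q$ with $(Q+1)p_1\cdots p_r<N$. There is a metric instance on $N$ vertices in which every $\rho$-universal tour for $\{2,\dots,\max_jp_j\}$ has $\rho\ge r-1$.*

**Proof.** Choose $p_0\in\{2,\dots,Q+1\}$ such that $L=p_0p_1\cdots p_r\equiv N\pmod Q$. Then $Q,p_0,\dots,p_r$ are pairwise coprime and $L<N$. Apply Property 6 with $\gamma=(Q-1)/2$.

Take a cycle of sites $u_0,\dots,u_{r-1}$, with unit links $e_j$ oriented from $u_{j-1}$ to $u_j$ for $1\le j\le r$, where $u_r=u_0$. For $1\le j<r$, the site $u_j$ holds $x_{j+1}-x_j$ vertices. The site $u_0$ holds $L-x_r+x_1$ vertices, so the cycle holds $L$ in all. The other $N-L$ vertices lie at a site $z$, joined to $u_0$ by a link of weight $r$.

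Every site except $u_0$ holds a multiple of $Q$, and every site except possibly $z$ holds a multiple of $p_0$. For $j\ge1$, all cycle sites other than the ends of $e_j$ hold multiples of $p_j$, and so do these two ends taken together. Therefore
$$\mathrm{opt}_Q=\mathrm{opt}_{p_0}=0,\qquad \mathrm{opt}_{p_j}\le1\quad(1\le j\le r).$$

Suppose that $\Gamma$ is $\rho$-universal with $\rho<r-1$. Then it contains a $P_Q$-partition $T$ and $P_{p_j}$-partitions $T_j$ with
$$w(T)=w(T_0)=0,\qquad w(T_j)\le r-2\quad(1\le j\le r). \tag{3}$$
We shall deduce that $\Gamma$ crosses every link of the cycle more often than (3) allows.

• *The vertices of the cycle are consecutive in $\Gamma$.* For $0\le j\le r$, no edge of $T_j$ joins $z$ to the cycle. Since $p_j\mid L$, the short path of $T_j$, if there is one, lies at $z$. Thus every maximal run of cycle vertices has a size divisible by all the $p_j$, and hence by $L$. So there is a single run $v_1,\dots,v_L$, and $v_0,v_{L+1}$ lie at $z$. Moreover:

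(a) step $i$ belongs to $T_j$ whenever $p_j\nmid i$;

(b) every step $i$ of positive weight satisfies $i\equiv0$ or $i\equiv L\pmod Q$.

For (b), note that $T$ omits all steps of positive weight, including steps $0$ and $L$, and has only one short path.

• *A flow around the cycle.* Let $\varepsilon_i(e)$ be $1$, $-1$ or $0$ according as step $i$ crosses the link $e$ forwards, backwards or not at all. Put
$$\varphi(e)=\sum_{i=0}^{L}i\,\varepsilon_i(e).$$
For $1\le j<r$, let $\chi_i$ indicate that $v_i$ lies at $u_j$. Then $\varepsilon_i(e_{j+1})-\varepsilon_i(e_j)=\chi_i-\chi_{i+1}$. Identity (2) with $d=0$ gives $\varphi(e_{j+1})-\varphi(e_j)=x_{j+1}-x_j$. Hence there is an integer $c$ such that
$$\varphi(e_j)=x_j+c\qquad(1\le j\le r). \tag{4}$$

• *The integer $c$ is a multiple of $L$.* Otherwise, $p_g\nmid c$ for some $g\in\{0,\dots,r\}$. For every $j\ne g$ we have $p_g\mid x_j$, so $p_g\nmid\varphi(e_j)$. Thus $e_j$ is crossed by a step $i$ with $p_g\nmid i$, and this step belongs to $T_g$ by (a). It follows that $w(T_g)\ge r-1$, contrary to (3). We may therefore write $c=\beta L$ with $\beta$ an integer.

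• *Every link is crossed many times.* Let $b_j$ be the number of steps $0<i<L$ that cross $e_j$. The sum defining $\varphi(e_j)$ has at most $b_j+1$ nonzero terms, so $|\varphi(e_j)|\le(b_j+1)L$. As $0<x_j<L$, relation (4) yields $|\beta|\le b_j+1$.

By (b), we also have $\varphi(e_j)\equiv\alpha L\pmod Q$ for an integer $\alpha$ with $|\alpha|\le b_j+1$. Reducing (4) modulo $Q$ and cancelling $L$ gives
$$\alpha-\beta\equiv(Q-1)/2\pmod Q.$$
Consequently $2(b_j+1)\ge|\alpha-\beta|\ge(Q-1)/2\ge2r$, that is, $b_j\ge r-1$.

The steps $0<i<L$ therefore have total weight $\sum_jb_j\ge r(r-1)$. On the other hand, no such $i$ is divisible by all of $p_0,\dots,p_r$. By (a), each of these steps belongs to some $T_j$, so by (3) their total weight is at most $r(r-2)$. This is a contradiction. ■

**Theorem 8** *For metric instances, as $N\to\infty$,*
$$(1-o(1))\frac{\ln N}{\ln\ln N}\le\rho(N)\le(90+o(1))\frac{\ln N}{\ln\ln N}.$$
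*For the lengths $\{2,\dots,h\}$, the best ratio valid for all $N\ge h$ is $\Theta(h/\log h)$. Both upper bounds are achieved in polynomial time.*

**Proof.** The upper bounds follow from Theorem 5 in case (i), since $\tau(N^2)\sim2\ln N/\ln\ln N$ and $t(\{2,\dots,h\})\sim h/\ln h$.

For the first lower bound, let $N$ be large, and put $\ell=\ln N$ and $r=\lfloor\ell/\ln(6\ell)\rfloor-1$. The product of the primes in $(\ell,3\ell]$ is $e^{(2+o(1))\ell}>N$, so one of them, $Q$, does not divide $N$. It satisfies $Q>\ell\ge4r+1$. The interval $(3\ell,6\ell]$ contains $(3+o(1))\ell/\ln\ell\ge r$ primes, from which we choose $p_1,\dots,p_r$. Then $(Q+1)p_1\cdots p_r<(6\ell)^{r+1}\le N$, and Lemma 7 applies.

For the second lower bound, let $h$ be large. Take a prime $Q\in(h/4,h/2]$, and let $p_1,\dots,p_r$ be all the primes in $(h/2,h]$. Then $r\sim h/(2\ln h)$ and $Q\ge4r+1$. Apply Lemma 7 with any sufficiently large $N$ not divisible by $Q$. ■

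The order of the lower bound on $\rho(N)$ survives each of the following changes.

- *Positive weights.* Replace $w$ by $Mw+1$. A $\rho$-universal tour for the new weights satisfies $\mathrm{apx}_k(\Gamma)\le\rho\,\mathrm{opt}_k+\rho N/M$ for the old ones. For fixed $\rho<r-1$ and large $M$, this still implies (3).
- *Euclidean weights.* Place the cycle on a regular $r$-gon with unit sides, and put $z$ at distance $r$ from $u_0$, radially outwards. Every distance is multiplied by a factor in $[2/\pi,1]$, so the ratio is at least $2(r-1)/\pi$ in the plane.
- *Reordering each path after cutting.* The partition for length $Q$ must still have weight zero. So consecutive positive edges of $\Gamma$ are at least $Q$ positions apart, with at most one exception. The other lengths used are below $6Q$, so each of their paths has at most seven positive edges. Each such edge weighs no more than any reordering of its path. Reordering thus gains a factor of at most 7.

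### 4.3 Lengths that divide $N$

Lemma 7 relies on the short path to make $\mathrm{opt}_Q$ vanish. We now show that the ratio is unbounded even without short paths, and even on a tree with three leaves.

**Theorem 9** *For every $N$, we have $\rho_{\rm div}(N)\le\frac{45}{2}\omega(N)$. If $\omega(N)\ge6$, then*
$$\rho_{\rm div}(N)\ge\frac13\left\lfloor\sqrt{(\omega(N)-4)/2}\right\rfloor ,$$
*and this lower bound holds on tree metrics.*

**Proof.** The upper bound is Theorem 5 in case (ii).

Write $N$ as a product of powers of distinct primes. At most three of these factors are below 7. Let $Q$ be the smallest factor that is at least 7, and multiply the factors below 7 into one of the factors above $Q$. This gives $N=QL$ with $L=p_1\cdots p_r$, where $r\ge\omega(N)-4\ge2$, all $p_j>Q$, and $Q,p_1,\dots,p_r$ are pairwise coprime. Apply Property 6 with $\gamma=2$. Put $x_0=0$, $x_{r+1}=L$ and $D=\lfloor\sqrt{r/2}\rfloor$.

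The tree has a centre holding $(Q-6)L$ vertices, and three identical legs. Starting from the centre, a leg consists of:

- a link of weight $D$;
- a *stretch* of sites $u_0,\dots,u_r$ joined by unit links $e_j=[u_{j-1},u_j]$, where $u_j$ holds $x_{j+1}-x_j$ vertices;
- a second link of weight $D$, ending at a leaf that holds $L$ vertices.

Each stretch holds $L$ vertices, so the total is $QL=N$.

As in Lemma 7, using $e_j$ once in each leg gives $\mathrm{opt}_{p_j}\le3$. We also have $\mathrm{opt}_Q\le6D$. Indeed, $u_1,\dots,u_{r-1}$ hold multiples of $Q$. The site $u_r$ and its leaf together hold $2L-x_r\equiv0\pmod Q$ vertices, which can be partitioned at cost at most $D$. The vertices left over at each $u_0$ are completed into one path, at cost at most $D$, using fewer than $Q$ vertices of the centre. The centre holds at least $L\ge3Q$ vertices, and the number remaining there is a multiple of $Q$ because $Q\mid N$.

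Suppose that $\Gamma$ is $\rho$-universal for the divisors of $N$, with $\rho<D/3$. For each $j$, it contains a $P_{p_j}$-partition of weight less than $D$. Number the edges of $\Gamma$ consecutively modulo $N$, giving the number 0 to an edge of weight at least $D$. Every edge of weight at least $D$ is omitted by all these partitions, so its number is a multiple of $L$. Hence each stretch is a single run, entered by an edge numbered $aL$. The three values of $a$ are distinct modulo $Q$.

Let $T\subseteq\Gamma$ be any $P_Q$-partition. It omits exactly the edges whose numbers are congruent to some $s$ modulo $Q$. The three values $d=aL-s$ are distinct modulo $Q$, so we can choose a leg with $d\not\equiv L$ and $d\not\equiv-2L$. Step $i$ of its run belongs to $T$ whenever $Q\nmid i+d$.

Fix a link $e_j$ of this leg, and let $\chi_i$ indicate that $v_i$ lies on the same side of $e_j$ as the centre. By (2),
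$$\sum_{i=0}^L(i+d)(\chi_i-\chi_{i+1})=x_j+d\chi_0-(L+d)\chi_{L+1}.$$
Modulo $Q$, the right-hand side is one of $2L$, $L$, $2L+d$ and $L-d$, none of which is zero. Hence some step of $T$ crosses $e_j$. This holds for every $j$, so
$$w(T)\ge r\ge2D^2>6D\rho\ge\rho\,\mathrm{opt}_Q,$$
a contradiction. ■

We leave open the exact order of $\rho_{\rm div}(N)$ between $\sqrt{\omega(N)}$ and $\omega(N)$.

## 5 Arbitrary lengths within the differential framework

The *differential ratio* of a $P_k$-partition $T$ is $(\mathrm{wor}_k-w(T))/(\mathrm{wor}_k-\mathrm{opt}_k)$, where $\mathrm{wor}_k$ is the maximum weight of a $P_k$-partition. Under this measure, a single tour loses a polynomial factor. We use an unbalanced version of the instance in [12, Property 1], and we do not claim that the exponent is optimal.

**Theorem 10** *For every large $N$, there is a metric instance on $N$ vertices with weights in $\{0,1,2\}$ that has the following property. For every tour $\Gamma$, there is a length $k\le N$ such that all $P_k$-partitions contained in $\Gamma$ have differential ratio $O((\log N/N)^{1/3})$.*

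**Proof.** Choose a set $S$ of $s=\lceil(N/\ln N)^{1/3}\rceil$ vertices, and let $w(e)$ be the number of ends of $e$ in $S$. Consider the primes $k$ in $(\sqrt N,N/s]$. Their number is $M=\Theta(s^2)$. For each of them, a $P_k$-partition has at least $s$ paths on $k$ vertices. The vertices of $S$ can thus all be ends, or all be inner vertices, so $\mathrm{opt}_k\le s$ and $\mathrm{wor}_k=2s$.

Number the vertices $0,\dots,N-1$ along $\Gamma$. Let $m_k$ be the largest number of vertices of $S$ in one residue class modulo $k$. A positive integer below $N$ has at most one prime factor above $\sqrt N$. Counting pairs of vertices of $S$ therefore gives
$$\sum_k\binom{m_k}{2}\le\binom s2 .$$
Hence some $k$ has $m_k\le1+s/\sqrt M=O(1)$.

Let $T\subseteq\Gamma$ be a $P_k$-partition for this $k$. For some $a$, the first vertices of its paths are numbered $(a+jk)\bmod N$ with $0\le jk<N$. These numbers lie in at most two residue classes modulo $k$, and the same holds for their predecessors on $\Gamma$. The deleted edges thus weigh at most $4m_k$. Since $w(\Gamma)=2s$, the differential ratio of $T$ is at most $4m_k/s=O(1/s)$. ■
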